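# WHEN THE TEAM MOVES THE WEIGHTS: A SHARP FLOOR FOR MISSING INFORMATION IN SHARED CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent shares control with a partner who sees only part of the state. A recent theorem splits the team's regret into own error, missing information and misused information, using the current team's state occupancy as weights. A different partner rule changes those weights, and we show that the missing-information term can exceed the least achievable regret, or fall short of it, by any factor. We replace the weights by those of an *audit*, which charges each solo trajectory at most once. The resulting information term is computed by a linear program and is a lower bound for every agent and every rule. An explicit team attains it within a factor $m\Lambda$, where $m$ is the number of actions and $\Lambda$ measures how cheaply an action can redirect the team. There is no further dependence on the horizon or on the numbers of states and observations. When actions do not affect transitions, we recover the earlier theorem term by term. A simple filter gives the same guarantee against partners with unlimited memory. The factor $m\Lambda$ is optimal among all loss tables and, under the Unique Games Conjecture, among all polynomial-time methods.

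> *"A man can die but once."* (see Appendix C)
> — William Shakespeare, *Henry IV, Part 2*

## 1 INTRODUCTION

A team does badly, and one of its members cannot see everything. Before paying for a better display, one would like to know how much of the loss would survive the best possible training of both members. We call this amount the *floor*.

Anonymous (2026, Theorem 5) approach the question through the *handed-over loss*, which adds up the solo losses of each action over the states the partner cannot distinguish. Its smallest coordinates give their missing-information term. Their identity is exact, but, as they point out, the term bounds other rules only at a fixed occupancy. Their agent-independent bound (Corollary 6) keeps the partner fixed and assumes that every agent must visit costly observations.

One obstacle is double counting. If a trajectory passes many handoffs at which an error would be fatal, each handoff is weighted by the whole value of the trajectory, although that value can be lost only once. We let an auditor watch a solo trajectory and choose a single step at which to test the partner. The value of this zero-sum game determines the floor up to an optimal factor.

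**Contributions.** **(1) A decomposition with a true floor.** One loss table bounds the regret of all teams from below, and a rule that minimises it comes within $m\Lambda$ of that bound (Theorem 6). There are tasks on which this factor is 2 and the earlier term has unbounded error (Proposition 1). **(2) Partners with memory.** A filter using $O(m|\mathcal S|^2)$ arithmetic operations per step is within $m\Lambda$ of the best history-dependent team (Theorem 9). **(3) Matching lower bounds.** No table has a smaller factor. Neither does any polynomial-time algorithm, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ (Theorem 10).

## 2 RELATED WORK

**Acting on an expert's values.** The closest work is Anonymous (2026), whose model we use. Minimising the handed-over loss is the principle behind QMDP (Littman et al., 1995) and AggreVaTe (Ross & Bagnell, 2014). Coupling a learner to an expert until their first disagreement is standard in imitation learning (Ross & Bagnell, 2010). For misspecified imitation, Rohatgi et al. (2025) show that per-step objectives lose a factor linear in the horizon, while a generally inefficient trajectory-level estimator does not. Proposition 1 is a similar barrier for regret.

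**Planning under partial observation.** Optimising an observation-based policy is NP-hard and in general inapproximable (Littman, 1994; Lusena et al., 2001). Azizzadenesheli et al. (2016) pose approximate memoryless planning as an open problem. Known positive results include additive bounds in terms of the variation of values within a class (Van Roy, 2006; Russo, 2023) and quasi-polynomial planning when observations are informative (Golowich et al., 2022). Our guarantee is multiplicative in the optimal regret and assumes nothing about the observations. We know of no earlier polynomial-time guarantee of this kind without a horizon factor.

**Covering problems.** Our rounding is that of Hochbaum (1982), and our filter adapts the weight reduction of Bar-Yehuda & Even (1981). Such methods are known for minimum satisfiability (Marathe & Ravi, 1996) and for submodular costs (Iwata & Nagano, 2009; Koufogiannakis & Young, 2013). What we add is the two-sided reduction from team regret to a covering problem on trajectories, its solution by a stopping rule or a filter, and the exact constant.

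## 3 MISSING INFORMATION AND WHAT IT BOUNDS

### 3.1 Team control with a rule that may change

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $m=|\mathcal A|\ge2$, rewards in $[0,1]$, $\gamma\in(0,1)$ and initial law $\mu_0$. Each action comes from the agent's policy $\pi$ with probability $p\in[0,1)$, and otherwise from the partner's policy $\sigma$. The case $p=0$ is planning in a POMDP.

Let $V^*$ be the optimal solo value and fix a deterministic optimal policy $\pi^*$. Write $K_a(s,s')=\gamma P(s'\mid s,a)$ and $K_*(s,\cdot)=K_{\pi^*(s)}(s,\cdot)$. The solo loss of an action is $\ell_s(a)=V^*(s)-r(s,a)-K_aV^*(s)\ge0$. Occupancies are unnormalised: $d(s)=\sum_t\gamma^t\Pr(s_t=s)$ for the team, and $d^*=\mu_0\sum_tK_*^t$ for $\pi^*$ alone. By the performance difference lemma (Kakade & Langford, 2002), the team's regret is

$$\mathcal R(\pi,\sigma)=\mathbb E_{\mu_0}[V^*-V^{\pi,\sigma}]=\sum_s d(s)\,\langle p\pi_s+(1-p)\sigma_s,\ell_s\rangle. \tag{1}$$

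A partition $\varphi$ groups the states into cells $z$. A *rule* is a partner policy that is constant on cells. Noisy observations are covered by appending the signal to the state. For a rule $\sigma$ and $L(z)=(1-p)\sum_{s\in z}d(s)\ell_s$, Theorem 5 of Anonymous (2026) reads

$$\mathcal R(\pi,\sigma)=p\sum_sd(s)\langle\pi_s,\ell_s\rangle+\underbrace{\sum_z\min_aL(z)(a)}_{I}+\sum_z\Big(\langle\sigma_z,L(z)\rangle-\min_aL(z)(a)\Big). \tag{2}$$

We compare $I$ with the floor $F(\varphi)$, the minimum of $\mathcal R(\pi,\sigma)$ over all agents and all rules.

**Proposition 1 (Frozen weights mislead).** For every $p$, $\gamma$ and $n\ge1$ there are two-action tasks with $F>0$, and teams in them, such that:

(a) the first and third terms of (2) vanish and $I\ge\frac{(1-p)n}{2}F$;

(b) $I=p^nF$.

In (a), the decomposition attributes all of the regret to missing information. Yet for large $n$ another rule on the same cells removes almost all of it.

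### 3.2 What an action puts at stake

**Definition 2 (Stake and leverage).** The *stake* $u$ is the largest regret a partner can cause, from each state, next to the agent $\pi^*$. It is the solution of

$$u=pK_*u+(1-p)\max_a\,[\ell(a)+K_au]. \tag{3}$$

An action steers away from some stake and towards other stake. With entrywise positive parts, put

$$\mathrm{out}(a)=(K_*-K_a)_+u,\qquad \mathrm{in}(a)=(K_a-K_*)_+u,\qquad g(a)=\max\{\ell(a)+\mathrm{in}(a),\ \mathrm{out}(a)\}. \tag{4}$$

The *leverage* $\Lambda\in[1,\infty]$ is the least $\lambda\ge1$ such that $g_s(a)\le\lambda\ell_s(a)$ for all $a$ and all $s$ with $d^*(s)>0$. Let $c\in[0,1]$ be least such that $\mathrm{out}_s(a)\le c\,g_s(a)$ for the same pairs.

The following bounds come from the definition and Lemma 12.

- If transitions do not depend on actions, then $\Lambda=1$ and $c=0$.
- If every action either has the same reward and transitions as $\pi^*$ or forfeits at least a fraction $\delta$ of $V^*(s)$, then $\Lambda\le1/\delta$. The tasks of Proposition 1 have $\Lambda=1$.
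- If optimal actions are unique and all others lose at least $\Delta$, then $\Lambda\le1+\|u\|_\infty/\Delta$. In this case $\Lambda\to1$ and $c\to0$ as $p\to1$.

We now express the stake as a measure on solo trajectories. Each step carries a set of actions that would forfeit the trajectory.

**Definition 3 (Runs and tests).** Add an end symbol $\dagger$ with $u(\dagger)=1$. By (3) and (4),

$$b:=u-K_*u=(1-p)\max_a\,[g(a)-\mathrm{out}(a)]\ge0.$$

Put $Q(s,s')=K_*(s,s')$ for $s'\in\mathcal S$ and $Q(s,\dagger)=b(s)$. With $0/0=0$, define numbers in $[0,1]$ by

$$h_a(s,s')=\frac{(1-p)(K_*-K_a)_+(s,s')}{K_*(s,s')},\qquad h_a(s,\dagger)=\frac{(1-p)(g_s(a)-\mathrm{out}_s(a))}{b(s)}.$$

For $B\subseteq\mathcal A$ and $\xi$ uniform on $(0,1)$, let

$$Q(s,B,s')=Q(s,s')\,\Pr\big(\{a:h_a(s,s')>\xi\}=B\big).$$

A *run* is a sequence $(s_0,B_0,\dots,s_T,B_T,s_{T+1}=\dagger)$, with weight $\mu_0(s_0)\prod_tQ(s_t,B_t,s_{t+1})$. The sets $B_t$ are its *tests*. A partner draws $a_t\sim\sigma_{s_t}$ at every step and *fails* if $a_t\in B_t$ for some $t$. We write $\mathrm{Fail}(\sigma)$ for the expected weight of the runs it fails.

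For each pair $(s,s')$ the tests of positive weight are nested and omit $\pi^*(s)$, so there are at most $m$ of them.

**Lemma 4 (Regret and failure).** For $\lambda\ge1$ let $e(\lambda)=\sum_sd^*(s)\max_a[g_s(a)-\lambda\ell_s(a)]$. For all policies $\pi,\sigma$, including those that depend on the history of states,

$$\mathcal R(\pi^*,\sigma)\le\mathrm{Fail}(\sigma)\le\lambda\,\mathcal R(\pi,\sigma)+e(\lambda).$$

If $\Lambda<\infty$, then $e(\Lambda)=0$.

The weights of the runs depend on neither member of the team. This is what removes the moving occupancy from the problem.

### 3.3 The audited loss

**Definition 5 (Audit).** An *audit* reads a run in order and stops at step $t$ with probability $\theta(s_t,B_t,s_{t+1})$. It stops at most once. Its *table* $w_s(a)$ is the expected weight of the runs stopped at a step with $s_t=s$ and $a\in B_t$. Let $w^\circ$ attain

$$v(\varphi)=\max_{\text{audits}}\ \sum_z\min_a\sum_{s\in z}w_s(a).$$

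For $\Lambda<\infty$, the *audited loss* is $\hat\ell=w^\circ/\Lambda$. We set $\hat L(z)=\sum_{s\in z}\hat\ell_s$ and $\hat I(\varphi)=\sum_z\min_a\hat L(z)(a)$.

**Theorem 6 (Decomposition with a floor).** Let $\Lambda<\infty$ and $\alpha=\min\{m,1/(1-c)\}$.

(i) We have $0\le\hat\ell_s\le(1-p)d^*(s)\ell_s$. Every agent and every partner policy satisfy $\mathcal R(\pi,\sigma)\ge\sum_s\langle\sigma_s,\hat\ell_s\rangle$. Hence, for every rule $\sigma$ and with $\mathcal R^*(\sigma)=\min_{\pi'}\mathcal R(\pi',\sigma)$, all four terms below are non-negative:

$$\mathcal R(\pi,\sigma)=\underbrace{\mathcal R(\pi,\sigma)-\mathcal R^*(\sigma)}_{\text{own error}}+\underbrace{\hat I(\varphi)}_{\text{missing}}+\underbrace{\sum_z\langle\sigma_z,\hat L(z)\rangle-\hat I(\varphi)}_{\text{misused}}+\underbrace{\mathcal R^*(\sigma)-\sum_z\langle\sigma_z,\hat L(z)\rangle}_{\text{interaction}}. \tag{5}$$

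(ii) There is a rule $\hat\sigma$ with no misused information such that

$$\hat I(\varphi)\ \le\ F(\varphi)\ \le\ \mathcal R(\pi^*,\hat\sigma)\ \le\ \alpha\Lambda\,\hat I(\varphi).$$

(iii) For rational data, $\hat\ell$ and $\hat\sigma$ can be computed in polynomial time.

(iv) If transitions do not depend on actions, one can take $\hat L=L$. The interaction term is then zero and (5) equals (2) term by term.

The content of (5) lies in the signs of its terms and in the fact that one table serves all teams. Unlike $I$, the term $\hat I$ cannot be undercut by retraining the partner, replanning the agent, or both. The interaction term is the cost of using a fixed table, and Theorem 10(a) shows that it cannot be avoided.

### 3.4 What each remedy is worth

**Corollary 7 (Remedies).** Let $\Lambda<\infty$.

(a) For any partner, replacing $\pi^*$ by another agent removes at most a fraction $1-1/\Lambda$ of the regret.

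(b) Refining $\varphi$ never raises $\hat I(\varphi)$.

(c) Suppose that revealing the state in cell $z$ has price $\kappa_z\ge0$, and let $\varphi_D$ reveal it in the cells of $D$. In polynomial time one can find a set $D$ and a rule $\sigma$ for $\varphi_D$ with

$$\mathcal R(\pi^*,\sigma)+\sum_{z\in D}\kappa_z\le(m+1)\min_{D'}\Big[\Lambda F(\varphi_{D'})+\sum_{z\in D'}\kappa_z\Big].$$

Part (a) says that large relative gains from planning require large leverage. In the aliasing construction of Anonymous (2026, Theorem 8), with solo gap $\gamma\delta$, the leverage is $(1-p)/\delta$.

Ties between optimal actions with different consequences can make $\Lambda$ infinite. The rule $\hat\sigma$ is constructed without reference to $\Lambda$, and it keeps a guarantee in which such actions are charged additively.

**Proposition 8 (Arbitrary tasks).** In every task and for every $\lambda\ge1$,

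$$\frac{v(\varphi)-e(\lambda)}{\lambda}\le F(\varphi)\le\mathcal R(\pi^*,\hat\sigma)\le\alpha\,v(\varphi).$$

## 4 PARTNERS WITH MEMORY

What is missing from one observation may be recoverable from earlier ones. Let the partner use its whole history $\zeta=(\varphi(s_0),\dots,\varphi(s_t))$ and private randomness. Let $F^{\rm mem}\le F$ be the infimum of the regret over such partners and all agents. There are now infinitely many cells, but they are ordered in time, so the audit can be built during play.

The *audit filter* keeps a vector $x_\zeta\in\mathbb R_{\ge0}^{\mathcal S}$, starting from $x_{(z)}(s)=\mu_0(s)\mathbf 1[s\in z]$. At history $\zeta$ it computes

$$L_\zeta=(1-p)\sum_sx_\zeta(s)\,g_s,\qquad i_\zeta=\min_aL_\zeta(a),\qquad\theta_\zeta(a)=i_\zeta/L_\zeta(a),$$

where now $0/0=1$. It proposes an action $a_\zeta$ that minimises $L_\zeta$. Put $\theta_\zeta(B)=\max_{a\in B}\theta_\zeta(a)$ and $\theta_\zeta(\emptyset)=0$. On seeing the next cell $z$, the filter updates

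$$x_{\zeta z}(s')=\mathbf 1[s'\in z]\sum_{s,B}x_\zeta(s)\,Q(s,B,s')\,\big(1-\theta_\zeta(B)\big). \tag{6}$$

**Theorem 9 (Floor with memory).** Let $\Lambda<\infty$, let $\sigma^{\rm af}$ be the audit filter, and put $\hat I^{\rm mem}=\Lambda^{-1}\sum_\zeta\min_aL_\zeta(a)$. Then

$$\hat I^{\rm mem}\le F^{\rm mem}\le\mathcal R(\pi^*,\sigma^{\rm af})\le m\Lambda\,\hat I^{\rm mem}.$$

After polynomial preprocessing, each step takes $O(m|\mathcal S|^2)$ arithmetic operations.

The factor $1-\theta_\zeta(B)$ distinguishes (6) from a Bayes filter: a hypothesis loses weight whenever it prevails in a conflict with another. In the task of Proposition 1(a), QMDP protects one trajectory $n$ times and sacrifices a different trajectory each time. The audit filter uses up the weight of the protected trajectory and then stops protecting it.

## 5 WHY THE FACTOR CANNOT BE LOWERED

Approximating $F$ within a factor $\rho$ means returning $\tilde F$ with $\tilde F\le F\le\rho\tilde F$.

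**Theorem 10 (Optimality).** Fix $m\ge2$, $\varepsilon\in(0,1)$ and rationals $\lambda\ge1$, $p\in[0,1)$, $\gamma\in(0,1)$. Consider tasks with these values of $m,p,\gamma$ and with $\Lambda\le\lambda$.

(a) There is such a task, and a partition with $F>0$, with the following property. If a table $w\in\mathbb R^{\mathcal S\times\mathcal A}$ satisfies $\sum_s\langle\sigma_s,w_s\rangle\le\mathcal R(\pi^*,\sigma)$ for all partner policies, then

$$\sum_z\min_a\sum_{s\in z}w_s(a)\le\frac{F}{m\lambda-\varepsilon}.$$

(b) Under the Unique Games Conjecture, approximating $F$ or $F^{\rm mem}$ within $m\lambda-\varepsilon$ is NP-hard.

(c) For $m\ge3$, approximating either within $1+(m-2)\lambda-\varepsilon$ is NP-hard without that conjecture.

The tasks last $N$ steps and their regrets scale with $\gamma^N$. Taking $\gamma$ close to 1 makes the gaps of constant size.

## 6 CONCLUSION

Charging each solo trajectory once turns the missing-information term into a bound on every team, with or without memory, and the bound is attained up to the optimal factor $m\Lambda$. The result is weak when redirecting the team is nearly free, as with tied routes or cheap information gathering. Theorem 10 shows that doing better there requires further structure. We do not know whether the factor $\alpha\Lambda$ is sharp for each fixed $c<1$.

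## A AUXILIARY RESULTS

**Lemma 11 (Comparison).** Let $T$ be a monotone sup-norm contraction on bounded functions, with fixed point $f$. If $W\le TW$ then $W\le f$. If $W\ge TW$ then $W\ge f$.

*Proof.* In the first case $W\le T^nW\to f$. The second is symmetric. □

**Lemma 12 (Size of the stake).** We have $0\le u\le V^*$, $\ \|u\|_\infty\le(1-p)\|\ell\|_\infty/(1-\gamma)$, and

$$g_s(a)\le\min\{V^*(s),\ \ell_s(a)+\|u\|_\infty\}.$$

*Proof.* Rewards are non-negative, so $\ell(a)+K_aV^*\le V^*$ for every $a$. Thus $V^*$ is a supersolution of (3). So is the stated constant, and $0$ is a subsolution. Lemma 11 gives the bounds on $u$. It follows that $\ell(a)+\mathrm{in}(a)\le\ell(a)+K_aV^*\le V^*$ and $\mathrm{out}(a)\le K_*V^*\le V^*$. Finally, $\mathrm{in}$ and $\mathrm{out}$ are both at most $\|u\|_\infty$. □

A *cover* of a hypergraph is a set of vertices that meets every edge.

**Theorem 13 (Known hardness of covering).** Let $\delta>0$.

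(a) (Khot & Regev, 2008; Bansal & Khot, 2010.) Assume the Unique Games Conjecture and let $m\ge2$. For $m$-uniform hypergraphs on $n$ vertices, it is NP-hard to distinguish those with a cover of size at most $(1/m+\delta)n$ from those whose covers all have size at least $(1-\delta)n$.

(b) (Dinur et al., 2005.) Let $m\ge3$. For $m$-uniform hypergraphs with vertex weights summing to 1, it is NP-hard to distinguish those with a cover of weight at most $1/(m-1)+\delta$ from those whose covers all have weight at least $1-\delta$.

## B DEFERRED PROOFS

**Proof of Proposition 1.** In both tasks the partner sees only the time step and always plays action 1, and the agent plays $\pi^*$. A *fatal* action leads to states of value zero, and every other action advances. Surviving all steps earns reward 1 at the next step.

*Step 1: the term is too large.* There are lanes $0,\dots,n$, each of $n$ steps. Lane 0 has initial probability $2/(n+2)$ and each other lane has $1/(n+2)$. Action 2 is fatal throughout lane 0. In lane $t\ge1$, action 1 is fatal at step $t$. For every step $t$,

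$$L(t)=\frac{(1-p)\gamma^n}{n+2}\,(1,\,2).$$

So the first and third terms of (2) vanish, and $I=(1-p)\gamma^nn/(n+2)$. The rule that always plays 2 loses at most lane 0, which gives $F\le2\gamma^n/(n+2)$. The conflict at step 1 gives $F>0$.

*Step 2: the term is too small.* Let action 1 be fatal for $n$ steps. At one further step, a hidden fair coin decides which action is fatal. Then $F=(1-p)\gamma^{n+1}/2$. Only the last step contributes to $I$, and the given team reaches it alive with probability $p^n$. □

**Proof of Lemma 4.** For history-dependent policies, take state histories as states and read $\ell,u,g,Q$ off the last state. All functions stay bounded, so the argument below applies unchanged. We write $\wedge$ for the entrywise minimum.

*Step 1: a recursion for failure.* The runs from $s$ have total weight $\sum_TK_*^Tb(s)=u(s)$. By Definition 3, $\sum_{B\ni a}Q(s,B,s')=Q(s,s')h_a(s,s')$. Hence

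$$\sum_{B\ni a}\ \sum_{s'\in\mathcal S\cup\{\dagger\}}Q(s,B,s')\,u(s')=(1-p)\,g_s(a), \tag{7}$$

and, for $s'\in\mathcal S$,

$$\sum_{B\not\ni a}Q(s,B,s')=\big(pK_*+(1-p)(K_*\wedge K_a)\big)(s,s').$$

Let $f(s)$ be the failed weight among the runs from $s$, so that $0\le f\le u$ and $\mathrm{Fail}(\sigma)=\mu_0f$. Splitting on whether the first test is failed,

$$f=pK_*f+(1-p)\sum_a\sigma(a)\big[g(a)+(K_*\wedge K_a)f\big]. \tag{8}$$

*Step 2: failure bounds regret.* The function $W=V^*-V^{\pi^*,\sigma}$ solves

$$W=pK_*W+(1-p)\sum_a\sigma(a)[\ell(a)+K_aW].$$

Comparison with (3) gives $W\le u$. Since $K_a=K_*\wedge K_a+(K_a-K_*)_+$,

$$\ell(a)+K_aW\le\ell(a)+\mathrm{in}(a)+(K_*\wedge K_a)W\le g(a)+(K_*\wedge K_a)W.$$

So $W$ is a subsolution of (8), and $W\le f$.

*Step 3: insert an arbitrary agent.* Since $f\le u$, every action satisfies

$$K_*f\le\mathrm{out}(a)+(K_*\wedge K_a)f\le g(a)+(K_*\wedge K_a)f.$$

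Average this over $a\sim\pi$ and substitute it for the first term of (8). With $\bar\pi=p\pi+(1-p)\sigma$ and $\bar K=\sum_a\bar\pi(a)(K_*\wedge K_a)$, we get $f\le\langle\bar\pi,g\rangle+\bar Kf$. Iterating,

$$\mu_0f\le\sum_s\bar d(s)\langle\bar\pi_s,g_s\rangle,\qquad\bar d=\mu_0\sum_t\bar K^t.$$

*Step 4: compare occupancies.* The kernel $\bar K$ is dominated both by $K_*$ and by the team's discounted kernel. Therefore $\bar d\le d^*$ and $\bar d\le d$. Also

$$\langle\bar\pi_s,g_s\rangle\le\lambda\langle\bar\pi_s,\ell_s\rangle+\max_a[g_s(a)-\lambda\ell_s(a)].$$

Both terms are non-negative, the second because $a=\pi^*(s)$ gives zero. Use $\bar d\le d$ and (1) on the first, and $\bar d\le d^*$ on the second. For $\lambda=\Lambda$ the second vanishes wherever $d^*>0$. □

**Proof of Theorem 6 and Proposition 8.** Write $\langle\sigma,w\rangle=\sum_s\langle\sigma_s,w_s\rangle$.

*Step 1: the tables form a polytope.* For an audit $\theta$, let $x(s)$ be the total weight of unstopped prefixes ending in $s$, and let $y(s,B,s')=x(s)Q(s,B,s')\theta(s,B,s')$. Then $x\ge0$ and

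$$0\le y(s,B,s')\le x(s)Q(s,B,s'),$$

$$x(s')=\mu_0(s')+\sum_{s,B}\big[x(s)Q(s,B,s')-y(s,B,s')\big]\qquad(s'\in\mathcal S),$$

$$w_s(a)=\sum_{B\ni a}\sum_{s'}y(s,B,s')\,u(s').$$

Conversely, given a solution, put $\theta=y/(xQ)$ with $0/0=0$. The second line becomes $x=\mu_0+xK^\theta$ for a kernel $0\le K^\theta\le K_*$. This equation has a unique solution, so $w$ is the table of $\theta$. Moreover $x\le d^*$, and (7) gives

$$0\le w_s\le(1-p)\,d^*(s)\,g_s. \tag{9}$$

*Step 2: every table is a lower bound.* Given the run, the audit is independent of the partner's draws. So $\langle\sigma,w\rangle$ is the weight of the runs on which the partner fails the audited test. At most one test per run is audited, so Lemma 4 gives

$$\langle\sigma,w\rangle\le\mathrm{Fail}(\sigma)\le\lambda\mathcal R(\pi,\sigma)+e(\lambda). \tag{10}$$

Together with (9) this proves (i). Minimising over teams gives the lower bounds on $F$ in (ii) and in Proposition 8.

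*Step 3: a saddle point.* The number $v(\varphi)$ is the max-min of $\langle\sigma,w\rangle$ over the polytopes of tables and of rules. By linear programming duality, some rule $\sigma^\circ$ has $\langle\sigma^\circ,w\rangle\le v(\varphi)$ for every table $w$. Taking $w=w^\circ$ shows that each $\sigma^\circ_z$ is supported on minimisers of $\sum_{s\in z}w^\circ_s$.

*Step 4: the factor $m$.* Let $\sigma'$ play, in each cell $z$, a most likely action $a_z$ of $\sigma^\circ_z$. Consider the audit that stops as soon as $a_{\varphi(s_t)}\in B_t$, and let $w'$ be its table. It stops exactly on the runs that $\sigma'$ fails. At the stopping step, $\sigma^\circ$ gives $B_t$ probability at least $1/m$. Hence

$$\mathcal R(\pi^*,\sigma')\le\mathrm{Fail}(\sigma')\le m\langle\sigma^\circ,w'\rangle\le m\,v(\varphi).$$

*Step 5: the factor $1/(1-c)$.* The audit that stops only when $s_{t+1}=\dagger$ has table

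$$w''_s=(1-p)\,d^*(s)\,(g_s-\mathrm{out}_s)\ge(1-c)(1-p)\,d^*(s)\,g_s.$$

The kernel in (8) is at most $K_*$, so $\mathrm{Fail}(\sigma^\circ)\le(1-p)\sum_sd^*(s)\langle\sigma^\circ_s,g_s\rangle$. Therefore

$$(1-c)\,\mathcal R(\pi^*,\sigma^\circ)\le\langle\sigma^\circ,w''\rangle\le v(\varphi).$$

Let $\hat\sigma$ be whichever of $\sigma'$ and $\sigma^\circ$ has less regret next to $\pi^*$. Then $\mathcal R(\pi^*,\hat\sigma)\le\alpha v(\varphi)$, and by Step 3 this rule has no misused information. This proves Proposition 8. It also proves (ii), since $v=\Lambda\hat I$.

*Step 6: computation.* The functions $V^*$ and $u$ are optimal values of finite MDPs, and $Q$ has $O(m|\mathcal S|^2)$ non-zero entries. So the linear program of Steps 1 and 3 and its dual have polynomial size. This proves (iii).

*Step 7: uncontrolled transitions.* Here $d=d^*$, $\mathrm{out}=0$, $g=\ell$ and $\Lambda=1$. The table $w''$ meets the upper bound in (9), so it is optimal, and it gives $\hat L=L$. By (1), $\mathcal R^*(\sigma)=\sum_z\langle\sigma_z,L(z)\rangle$. This proves (iv). □

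**Proof of Corollary 7.** Part (a) is Lemma 4 with $\lambda=\Lambda$. For (b), refinement enlarges the set of rules and changes neither the audits nor $\Lambda$.

For (c), give the partner an extra action $\star$ that belongs to no test, and add $\sum_z\kappa_z\sigma_z(\star)$ to the payoff of the game in Step 3. Let $v'$ be the new value. Round a minimax rule as in Step 4, now among $m+1$ actions, and let $D$ be the set of cells that choose $\star$. In those cells let the partner play $\pi^*$, which belongs to no test. The argument of Step 4 bounds regret plus price by $(m+1)v'$.

Now take any $D'$ and an optimal team for $\varphi_{D'}$. Replace its rule on $D'$ by $\star$. This does not increase the pairing with any table, so (10) gives $v'\le\Lambda F(\varphi_{D'})+\sum_{z\in D'}\kappa_z$. □

**Proof of Theorem 9.** *Step 1: the filter describes an audit.* Read a run in order, and at history $\zeta$ with test $B$ stop with probability $\theta_\zeta(B)$. By induction using (6), $x_\zeta(s)$ is the weight of the unstopped prefixes with history $\zeta$ that end in $s$. By (7), $L_\zeta(a)$ is the weight of the runs that reach $\zeta$ unstopped and whose test there contains $a$.

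*Step 2: the lower bound.* Each of those runs is stopped at $\zeta$ with probability at least $\theta_\zeta(a)$. So for every $a$, the runs stopped at $\zeta$ with $a$ in their test have weight at least $\theta_\zeta(a)L_\zeta(a)=i_\zeta$. A run is stopped at most once, so every deterministic partner has $\mathrm{Fail}\ge\sum_\zeta i_\zeta$.

Against such a partner the agent faces an MDP on state histories, and so has a best response that depends only on them. Lemma 4 then gives regret at least $\hat I^{\rm mem}$ for every agent. For a randomised partner, condition on its private randomness.

*Step 3: the upper bound.* Since $\theta_\zeta(B)\le\sum_{a\in B}\theta_\zeta(a)$, the total weight stopped at $\zeta$ is at most $\sum_a\theta_\zeta(a)L_\zeta(a)=m\,i_\zeta$. Since $\theta_\zeta(a_\zeta)=1$, a run that the filter fails is stopped no later than its first failed test. Therefore

$$\mathcal R(\pi^*,\sigma^{\rm af})\le\mathrm{Fail}(\sigma^{\rm af})\le m\sum_\zeta i_\zeta=m\Lambda\,\hat I^{\rm mem}.$$

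*Step 4: cost.* The tests of a pair $(s,s')$ are nested, so all their values $\theta_\zeta(B)$ take $O(m)$ operations together. □

**Proof of Theorem 10.** *Step 1: the task.* Take an $m$-uniform hypergraph $(X,E)$ with ordered edges, a law $\nu$ on $X$, and a Markov kernel $\tau$ on $X$ that preserves $\nu$. Fix $k\ge1$ and $\delta>0$, and let $J\ge1$ be least with $k|E|p^J\le\delta$.

Play lasts $N=k|E|J$ steps. There are $k$ rounds, and in each round every edge is presented for a block of $J$ steps. The state consists of the time and a hidden vertex, initially drawn from $\nu$. The partner sees only the time.

Action $i$ *names* the $i$-th vertex of the current edge. Naming the hidden vertex is a *hit*. With probability $1/\lambda$ a hit is fatal, and replaces the hidden vertex permanently by a dead symbol. Otherwise it moves the hidden vertex according to $\tau$. All other actions leave the hidden vertex unchanged. A team alive at time $N$ earns 1, and play ends.

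The solo agent never hits, so its value is $\gamma^N$. A hit loses a fraction $1/\lambda$ of the current value, and all other actions have the same effect as $\pi^*$. Lemma 12 gives $\Lambda\le\lambda$.

*Step 2: large covers force large regret.* Suppose every cover has $\nu$-weight at least $1-\delta$. Sample in advance the turns, the partner's proposed actions, the successive hidden vertices $y_0,y_1,\dots$, and the coins that decide which hits are fatal. These four families are independent, and each $y_i$ has law $\nu$.

Except with probability $\delta$, the partner has a turn in every block. The vertices it names in round $j$ then form a cover $C_j$. Except with further probability $k^2\delta$, all of $y_0,\dots,y_{k-1}$ lie in every $C_j$.

On this event, a surviving team has taken at least $k$ hits, whatever the agent does. Otherwise some round $j$ would contain no hit. The hidden vertex would then equal some $y_i$ with $i<k$ throughout that round, and the partner would have named it. Hence

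$$F\ge F^{\rm mem}\ge\gamma^N(1-\eta),\qquad\eta=(k^2+1)\delta+(1-1/\lambda)^k. \tag{11}$$

Choosing $k$ large and then $\delta$ small makes $\eta$ and $\delta$ as small as we wish.

*Step 3: part (a).* Take the complete $m$-uniform hypergraph on $n\ge m/\delta$ vertices, with $n$ divisible by $m$ and $\nu$ uniform. Every cover has at least $n-m+1$ vertices, so (11) holds. Split $X$ into equal classes $X_1,\dots,X_m$, and let $\tau$ be a permutation that shifts the classes cyclically.

Define a fully informed partner $\sigma^j$ as follows. If the hidden vertex lies in the current edge and in $X_j$, it names that vertex. If the hidden vertex lies in the current edge but not in $X_j$, it names one of the other $m-1$ vertices uniformly. In all other states it acts uniformly.

Next to $\pi^*$, this partner causes at most one hit, and only if $y_0\in X_j$. So $\mathcal R(\pi^*,\sigma^j)\le\gamma^N/(m\lambda)$. The average of $\sigma^1,\dots,\sigma^m$ is uniform at every state, and is therefore a rule. For any table $w$ as in (a),

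$$\sum_z\min_a\sum_{s\in z}w_s(a)\le\frac1m\sum_j\langle\sigma^j,w\rangle\le\frac{\gamma^N}{m\lambda}.$$

Comparing with (11) proves (a).

*Step 4: part (b).* Given an instance of Theorem 13(a), find a maximal family of disjoint edges, say $q$ of them. Their vertices form a cover. If $mq<(1-\delta)n$, the instance is already decided. Otherwise let $\nu$ be uniform, and let $\tau$ rotate each of these edges cyclically and fix all other vertices. If all covers are large, (11) holds.

Suppose instead that $C$ is a cover with $|C|\le(1/m+\delta)n$. Then $|C|-q\le\frac32\delta n$. Each of the $q$ edges meets $C$, so at most $|C|-q$ of them lie inside $C$. Each of the others contains a vertex $y\in C$ with $\tau(y)\notin C$. Thus at most $2(|C|-q)\le3\delta n$ vertices have both $y\in C$ and $\tau(y)\in C$.

Let the partner always name a vertex of $C$, and let the agent play $\pi^*$. There is no hit if $y_0\notin C$. There is at most one if $y_0\in C$ and $\tau(y_0)\notin C$. Therefore

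$$F^{\rm mem}\le F\le\gamma^N\Big(\frac1{m\lambda}+4\delta\Big).$$

For suitable constants $k$ and $\delta$, the ratio of (11) to this bound exceeds $m\lambda-\varepsilon$. The task has polynomial size, which proves (b).

*Step 5: part (c).* Given an instance of Theorem 13(b), let $\nu$ be the vertex weights and let $\tau$ resample from $\nu$. If all covers are heavy, (11) holds. Suppose instead that a cover $C$ has weight $\rho\le1/(m-1)+\delta$, and use the same team as in Step 4. An $i$-th hit requires $y_0,\dots,y_{i-1}\in C$ and survival of the earlier hits. Hence

$$F^{\rm mem}\le F\le\gamma^N\sum_{i\ge1}\frac{\rho^i}{\lambda}\Big(1-\frac1\lambda\Big)^{i-1}=\frac{\gamma^N}{1+\lambda(1/\rho-1)}.$$

For suitable $k$ and $\delta$, the ratio of (11) to this bound exceeds $1+(m-2)\lambda-\varepsilon$. □

## C ON THE EPIGRAPH

The line is spoken by the recruit Feeble in Act III. In Proposition 1(a), the handed-over loss defends lane 0 as though it could be lost at each of its $n$ steps. The audit counts that loss once.
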